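# One Distance Controls Adversarial In-context Training: A Short Proof of the Square-root Suffix Length Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) protects language models against jailbreak suffixes, at a cost that grows with the suffix length. Fu, Ding, Zhang and Wang proved a robust generalization bound for adversarially trained linear transformers that depends on the training and test suffix lengths through $\sqrt{M_{\rm test}}/M_{\rm train}$. Most of their proof identifies the limit of a non-convex gradient flow, using a small initialization and a Polyak–Łojasiewicz (PL) inequality. This paper gives a short, self-contained proof that needs neither. A weighted squared distance to the limit satisfies an exact decay identity, and a single diagonal entry of the attention matrix prevents the decay from stalling. The argument recovers their convergence theorem, their generalization bound and its corollary in full. It also covers every initialization scale, halves the bound, and improves the length-dependent term by a factor of the dimension.

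## 1 Introduction

Appending an optimized suffix to a harmful request can defeat the safety training of a large language model [19]. AT on such suffixes is a standard defense [15], but long suffixes are expensive to generate. Fu et al. [11] studied this trade-off for linear transformers performing in-context learning (ICL). They showed that training suffixes of length $\Theta(\sqrt M)$ keep the order of their robust generalization bound fixed under attacks of length $\Theta(M)$.

Their result has three parts: the limit of training (their Theorem 1), the robust error at that limit (their Theorem 2), and the order of that error (their Corollary 1). The first part carries most of the work, and its proof follows Zhang, Frei and Bartlett [18]. One shows that a small initialization has lower loss than the origin, converts this gap into a uniform lower bound on one weight, and deduces a PL inequality. This gives convergence of the loss, from which the parameters must then be recovered. It is natural to ask: ***Can the limit be read directly from the equations of motion, without estimating the loss?***

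The answer is yes: **a weighted distance to the limit decays exponentially in the clock $s(t)=\int_0^t (w^V_{22})^2$, and this clock cannot stop.** Here $w^V_{22}$ is the only value weight that moves. The first fact is an algebraic identity, and the second is a scalar differential inequality.

The table compares the two proofs. Both use one Gaussian moment calculation and the usual conservation of balance between layers.

| Task | Proof in [11] | This paper |
|---|---|---|
| Keep the off-diagonal blocks zero | Differentiate four losses, citing [18] for one | One sign flip |
| Bound the attack | Four-term expansion for all parameters | One Cauchy–Schwarz inequality on the invariant subspace |
| Avoid the origin | Small initialization, initial loss estimate, trace inequalities | One diagonal entry, Eq. (A.5) |
| Find the limit | Characterization of minimizers, PL inequality | One identity, Eq. (A.4) |

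## 2 Related works

**Adversarial ICL.** Anwar et al. [2] studied unbounded perturbations of in-context samples. The bounded suffix attack, the surrogate loss, and the results reproved here are due to Fu et al. [11]. Fu and Wang [12] later adapted the framework to perturbations in an embedding space.

**Training dynamics of attention.** The initialization, the moment calculation, and the reduction to a two-layer linear network come from Zhang et al. [18]. Their convergence argument is reused for infinite prompts in [6]. In a classification setting, [13] likewise proves decay of the risk first and convergence of the factors afterwards. Sign symmetries are familiar in this area [1]. In particular, Wu and Cao [17] use a group containing label flips to show that training preserves a block structure, as we do in Lemma A.1.

**Linear networks.** Conservation of balance is standard [4, 8], as is the device of starting below the loss of the origin [3]. Azulay et al. [5] introduced a time-warped mirror flow description of two-layer networks. Vega et al. [16] prove convergence of that flow for general convex losses using a Bregman divergence, again assuming an initial loss below that of the origin. For whitened data, convergence without this assumption is known [9, 10]; see also [7]. Our problem is not whitened.

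The algebraic identity behind Eq. (A.4) is the case $p=3$ of a standard monotonicity identity for the $p$-Laplacian [14]. The contribution here is to combine it with a weighted distance and a one-entry bound, which together replace the loss-based analysis. None of the works above is used as a black box.

## 3 Preliminaries

**In-context linear regression.** Fix a positive-definite $\Lambda\in\mathbb R^{d\times d}$. Draw $w\sim\mathcal N(0,I_d)$ and $x_1,\dots,x_n,x_q\sim\mathcal N(0,\Lambda)$ independently, and set $y_i=w^\top x_i$ and $y_q=w^\top x_q$. The model must predict $y_q$ from
$$
E=\begin{pmatrix}x_1&\cdots&x_n&x_q\\ y_1&\cdots&y_n&0\end{pmatrix}.
$$

**Linear self-attention.** The parameter is $\theta=(W^V,W^{KQ})$, where
$$
W^\square=\begin{pmatrix}W^\square_{11}&w^\square_{12}\\ (w^\square_{21})^\top&w^\square_{22}\end{pmatrix}\in\mathbb R^{(d+1)\times(d+1)},\qquad W^\square_{11}\in\mathbb R^{d\times d},\qquad \square\in\{V,KQ\}.
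$$
The prediction is the bottom-right entry of $E+\frac1nW^VEE^\top W^{KQ}E$, namely
$$
\hat y_\theta(E)=\frac1n\,v^\top EE^\top Kx_q,\qquad
v:=\begin{pmatrix}w^V_{21}\\ w^V_{22}\end{pmatrix},\qquad
K:=\begin{pmatrix}W^{KQ}_{11}\\ (w^{KQ}_{21})^\top\end{pmatrix}.\tag{1}
$$

**Other notations.** We write $\|\cdot\|_2$ for the Euclidean and operator norms. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. A dot denotes the derivative in training time.

## 4 Theoretical results

This section recalls the problem of [11] and states the results. All proofs are in Appendix A.

### 4.1 Problem definition

**Suffix attack.** Take $n=N+M$ with $N,M\ge1$, and call the last $M$ labeled columns of $E$ the suffix. Let $Z\in\mathbb R^{(d+1)\times M}$ consist of these columns. Given $\Delta=(\delta_1\ \cdots\ \delta_M)$, form $E^\Delta$ by replacing each $x_{N+i}$ with $x_{N+i}+\delta_i$ and leaving all labels unchanged. For a radius $\epsilon\ge0$, the robust generalization error is
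$$
\mathcal R^{\rm adv}(\theta,M)=\mathbb E\max_{\|\delta_1\|_2,\dots,\|\delta_M\|_2\le\epsilon}\ \tfrac12\big(\hat y_\theta(E^\Delta)-y_q\big)^2 .
$$

**Surrogate AT.** Training is the gradient flow $\dot\theta=-\nabla\tilde{\mathcal L}^{\rm adv}(\theta)$ in all entries of $\theta$. The surrogate loss of [11] is $\tilde{\mathcal L}^{\rm adv}=\ell_1+\ell_2+\ell_3+\ell_4$, where $M=M_{\rm train}$ and
$$
\begin{aligned}
\ell_1&=2\,\mathbb E\big(\hat y_\theta(E)-y_q\big)^2,&
\ell_2&=\frac{2\epsilon^4M^2}{n^2}\,\|w^V_{21}\|_2^2\ \mathbb E\|W^{KQ}_{11}x_q\|_2^2,\\
\ell_3&=\frac{2\epsilon^2M}{n^2}\,\mathbb E\big[\|W^{KQ}_{11}x_q\|_2^2\,\|v^\top Z\|_2^2\big],\quad&
\ell_4&=\frac{2\epsilon^2M}{n^2}\,\|w^V_{21}\|_2^2\ \mathbb E\|Z^\top Kx_q\|_2^2 .
\end{aligned}\tag{2}
$$

**Assumption 1** (Initialization, from [11, 18]). *For some $\sigma>0$ and $\Theta\in\mathbb R^{d\times d}$ with $\|\Theta\Theta^\top\|_F=1$, we have $w^V_{22}(0)=\sigma$ and $W^{KQ}_{11}(0)=\sigma\Theta\Theta^\top$. All other blocks start at zero.*

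The further condition $\Theta\Lambda\ne0$ in [11] holds automatically, since $\Lambda$ is invertible.

### 4.2 Training dynamics

Define
$$
\Gamma(M)=\frac{N+M+1}{N+M}\Lambda+\frac{\operatorname{Tr}\Lambda}{N+M}I_d,\qquad
\psi(M)=\frac{M^2\operatorname{Tr}\Lambda}{(N+M)^2},\qquad
A(M)=\Gamma(M)\Lambda+\epsilon^2\psi(M)I_d .
$$
The subscripts "train" and "test" denote evaluation at $M_{\rm train}$ and $M_{\rm test}$. In an orthonormal eigenbasis of $\Lambda$, every $\Gamma(M)$ and $A(M)$ is diagonal with positive diagonal entries.

**Theorem 1** (Limit of surrogate AT). *Let Assumption 1 hold with any $\sigma>0$, and put $U_*:=A_{\rm train}^{-1}\Lambda$. The flow exists for all $t\ge0$ and converges exponentially fast to the parameter $\theta_*$ given by*
$$
w^V_{*,22}=\|U_*\|_F^{1/2},\qquad W^{KQ}_{*,11}=U_*/\|U_*\|_F^{1/2},
$$
*with all other blocks zero. In particular,*
$$
w^V_{*,22}W^{KQ}_{*,11}=\big(\Gamma_{\rm train}\Lambda+\epsilon^2\psi_{\rm train}I_d\big)^{-1}\Lambda .
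$$

**Remark 1.** Theorem 1 of [11] additionally assumes $\sigma^2<2/(d\,\|A_{\rm train}\Lambda^{-1}\|_2)$. Setting $\epsilon=0$ gives the limit formulas of [18, Theorem 4.1] for prompts of length $N+M_{\rm train}$, also without a restriction on $\sigma$.

### 4.3 Robust generalization bound

The limit can now be tested against a suffix of any length.

**Theorem 2** (Robust error at the limit). *Under Assumption 1, for every $M_{\rm test}\ge1$,*
$$
\mathcal R^{\rm adv}(\theta_*,M_{\rm test})\le
\operatorname{Tr}\Big[\Lambda^3\big(\Gamma_{\rm test}\Lambda+\epsilon^2\psi_{\rm test}I_d\big)\big(\Gamma_{\rm train}\Lambda+\epsilon^2\psi_{\rm train}I_d\big)^{-2}+\Lambda\Big].
$$

Theorem 2 of [11] has twice this right-hand side. To extract its order, we use the same regime as they do.

**Assumption 2.** *$M_{\rm train},M_{\rm test}\le\mathcal O(N)$ and $\epsilon=\Theta(\sqrt d)$.*

**Corollary 1.** *If Assumptions 1 and 2 hold and $\|\Lambda\|_2\le\mathcal O(1)$, then*
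$$
\mathcal R^{\rm adv}(\theta_*,M_{\rm test})\le\mathcal O(d)+\mathcal O\Big(\frac{d^2}{N}\Big)+\mathcal O\Big(\frac{N^2}{d}\cdot\frac{M_{\rm test}^2}{M_{\rm train}^4}\Big).
$$

Dropping the factor $1/d$ gives Corollary 1 of [11], their main theoretical result. The suffix lengths enter only through $(\sqrt{M_{\rm test}}/M_{\rm train})^4$.

## 5 Conclusion

The square-root suffix length bound of Fu et al. follows from a sign symmetry, a moment calculation, and a decreasing distance. Tracking this distance gives convergence of the parameters directly. It also shows that the small-initialization hypothesis is unnecessary, because one positive diagonal entry already keeps the flow away from the origin.

## A Proofs

Write $a:=w^V_{22}$ and $W:=W^{KQ}_{11}$. Let $\mathcal S$ be the subspace of parameters whose other blocks vanish.

### A.1 Technical lemmas

The first lemma confines training to $\mathcal S$. The second handles both the training loss and the test error there.

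**Lemma A.1.** *The flow started in $\mathcal S$ stays in $\mathcal S$, and is the gradient flow of the restriction of $\tilde{\mathcal L}^{\rm adv}$ to $\mathcal S$.*

*Proof.* The loss is a polynomial in $a$, $W$ and $b:=(w^V_{21},w^{KQ}_{21})$, and involves no other block. Let $J=\operatorname{diag}(I_d,-1)$. Negating $b$ sends $(v,K)$ to $(-Jv,JK)$. Negating the task vector $w$ sends $(E,Z,y_q)$ to $(JE,JZ,-y_q)$ and preserves the law of the data.

Doing both negates $v^\top E$, $v^\top Z$ and $y_q$, and fixes $E^\top K$ and $Z^\top K$. Every integrand in Eq. (2) is therefore unchanged. So the loss is even in $b$, and its gradient at any point of $\mathcal S$ lies in $\mathcal S$. Uniqueness of solutions of polynomial ODEs gives the claim. ∎

**Lemma A.2.** *Let $Q_M(U):=\operatorname{Tr}\big[U^\top A(M)U\Lambda-2\Lambda^2U+\Lambda\big]$. For $\theta\in\mathcal S$ and every $M\ge1$,*
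$$
\tilde{\mathcal L}^{\rm adv}(\theta)=2Q_{M_{\rm train}}(aW),\qquad \mathcal R^{\rm adv}(\theta,M)\le Q_M(aW).
$$

*Proof.* Put $U=aW$ and $S=\frac1n\sum_{i=1}^nx_ix_i^\top$, and let $Y$ be the row of suffix labels. By Eq. (1),
$$
\hat y_\theta(E^\Delta)-y_q=r+\tfrac1nY\Delta^\top Ux_q,\qquad r:=w^\top(SU-I_d)x_q .
$$
By Cauchy–Schwarz, the term containing $\Delta$ has absolute value at most $\rho:=\frac{\epsilon\sqrt M}{n}\|Y\|_2\|Ux_q\|_2$. Hence $\mathcal R^{\rm adv}(\theta,M)\le\mathbb E[r^2+\rho^2]$. When $M=M_{\rm train}$, Eq. (2) reads $\ell_1=2\mathbb Er^2$, $\ell_3=2\mathbb E\rho^2$ and $\ell_2=\ell_4=0$. It remains to show that $\mathbb E[r^2+\rho^2]=Q_M(U)$.

The Gaussian fourth-moment formula $\mathbb E(x_1x_1^\top)^2=2\Lambda^2+(\operatorname{Tr}\Lambda)\Lambda$ gives
$$
\mathbb ES^2=\tfrac{n-1}n\Lambda^2+\tfrac1n\big(2\Lambda^2+(\operatorname{Tr}\Lambda)\Lambda\big)=\Gamma(M)\Lambda .
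$$
Also $\mathbb ES=\Lambda$ and $\mathbb E\|Y\|_2^2=M\operatorname{Tr}\Lambda$. Since $w,S,x_q$ are independent, and $Y$ is independent of $x_q$,
$$
\mathbb Er^2=\operatorname{Tr}\big[U^\top\Gamma(M)\Lambda U\Lambda-2\Lambda^2U+\Lambda\big],\qquad
\mathbb E\rho^2=\epsilon^2\psi(M)\operatorname{Tr}[U^\top U\Lambda].
$$
Their sum is $Q_M(U)$. ∎

### A.2 Proof of Theorem 1

By Lemmas A.1 and A.2, the flow stays in $\mathcal S$ and satisfies
$$
\dot W=-aG,\qquad \dot a=-\langle W,G\rangle,\qquad G:=2\nabla Q_{M_{\rm train}}(aW)=4A_{\rm train}(aW-U_*)\Lambda .\tag{A.1}
$$
Write all matrices in an orthonormal eigenbasis of $\Lambda$. This preserves Frobenius inner products, and the first equation becomes
$$
\dot W_{ij}=-h_{ij}\,a\,(aW-U_*)_{ij},\qquad h_{ij}:=4(A_{\rm train})_{ii}\Lambda_{jj}>0 .\tag{A.2}
$$
Put $a_*=\|U_*\|_F^{1/2}$ and $W_*=U_*/a_*$, so that $U_*=a_*W_*$ and $a_*=\|W_*\|_F$.

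**Step 1: The layers stay balanced.** By Eq. (A.1), $a\dot a=\langle W,\dot W\rangle$, so the initial equality $a^2=\|W\|_F^2$ persists. If $a$ ever vanished, the flow would reach the equilibrium $(0,0)$ in finite time, contrary to uniqueness. Thus
$$
a=\|W\|_F>0.\tag{A.3}
$$

**Step 2: A distance decreases.** Define
$$
D:=\sum_{i,j}\frac{(W-W_*)_{ij}^2}{h_{ij}},\qquad s(t):=\int_0^ta(u)^2\,du .
$$
We have $2(aW-a_*W_*)=(a+a_*)(W-W_*)+(a-a_*)(W+W_*)$, and Eq. (A.3) gives $\langle W-W_*,W+W_*\rangle=a^2-a_*^2$. So by Eq. (A.2),
$$
\dot D=-2a\,\langle W-W_*,\,aW-a_*W_*\rangle=-a(a+a_*)\Big(\|W-W_*\|_F^2+(a-a_*)^2\Big).\tag{A.4}
$$
With $c=\min_{i,j}h_{ij}$, this yields $\dot D\le-ca^2D$, and hence $D(t)\le D(0)e^{-cs(t)}$. In particular $W$ and $a$ are bounded, so the flow exists for all $t\ge0$.

**Step 3: The clock does not stop.** The matrix $W(0)$ is positive semidefinite and nonzero, so $W_{kk}(0)>0$ for some $k$. Since $a>0$ and $(U_*)_{kk}>0$, Eq. (A.2) gives $\dot W_{kk}\ge-h_{kk}a^2W_{kk}$. Thus $e^{h_{kk}s}W_{kk}$ is nondecreasing, and
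$$
a(t)\ \ge\ W_{kk}(t)\ \ge\ W_{kk}(0)\,e^{-h_{kk}s(t)} .\tag{A.5}
$$
If $s$ were bounded, Eq. (A.5) would bound $\dot s=a^2$ below by a positive constant, a contradiction. Hence $s(t)\to\infty$.

Step 2 now gives $W\to W_*$, and so $a=\|W\|_F\to a_*$. Finally, $a$ is continuous and positive with a positive limit, so $\inf_ta(t)>0$. Therefore $s$ grows at least linearly, and the convergence is exponential. ∎

### A.3 Proofs in Section 4.3

All matrices in this subsection are diagonal in an eigenbasis of $\Lambda$.

*Proof of Theorem 2.* By Theorem 1 and Lemma A.2,
$$
\mathcal R^{\rm adv}(\theta_*,M_{\rm test})\le Q_{M_{\rm test}}(U_*)=\operatorname{Tr}\big[\Lambda^3A_{\rm test}A_{\rm train}^{-2}+\Lambda\big]-2\operatorname{Tr}\big[\Lambda^3A_{\rm train}^{-1}\big].
$$
The last trace is positive, so that term can be dropped. ∎

*Proof of Corollary 1.* In Theorem 2, use $A_{\rm train}\succeq\Lambda^2$ for the term containing $\Gamma_{\rm test}$, and $A_{\rm train}\succeq\epsilon^2\psi_{\rm train}I_d$ for the term containing $\psi_{\rm test}$. Since $\operatorname{Tr}(\Lambda^3)\le\|\Lambda\|_2^2\operatorname{Tr}\Lambda$, we obtain
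$$
\begin{aligned}
\mathcal R^{\rm adv}(\theta_*,M_{\rm test})
&\le\operatorname{Tr}\Lambda+\operatorname{Tr}\Gamma_{\rm test}+\frac{\psi_{\rm test}\operatorname{Tr}(\Lambda^3)}{\epsilon^2\psi_{\rm train}^2}\\
&\le\Big(2+\frac{d+1}{N}\Big)\operatorname{Tr}\Lambda+\frac{\|\Lambda\|_2^2}{\epsilon^2}\cdot\frac{(N+M_{\rm train})^4}{N^2}\cdot\frac{M_{\rm test}^2}{M_{\rm train}^4}.
\end{aligned}
$$
Substituting $\operatorname{Tr}\Lambda\le d\|\Lambda\|_2$, $\|\Lambda\|_2\le\mathcal O(1)$, $\epsilon^2=\Theta(d)$ and $M_{\rm train}\le\mathcal O(N)$ gives the stated bound. ∎
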